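\documentclass[11pt,onecolumn]{IEEEtran}

\usepackage{amsfonts,amsmath,amssymb}

\newcommand{\PP}{{\mathbb P}}
\newcommand{\EE}{{\mathbb E}}
\newcommand{\gen}{{\mathcal A}}
\newcommand{\idle}{{\rm I}_{\{u=\emptyset\}}}
\newcommand{\dd}{{\rm d}}

\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{remark}{Remark}
\newtheorem{theorem}{Theorem}

\title{Queue-Based Random Access in the Broken-Diamond Network: A Short Proof of Instability}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
Queue-based random-access algorithms may fail to achieve maximum stability when backlogged nodes are reluctant to release the medium. Ghaderi, Borst and Whiting established this for a six-node `broken-diamond' network with unit transmission and back-off rates. They showed that it is transient at loads close to one if a node with $x$ packets backs off with probability $o(x^{-\gamma})$, $\gamma>1$. Their proof rests on a detailed analysis of random fluid limits.

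We prove the same theorem by writing down a Lyapunov function and computing its drift. For the same network, the computation also covers back-off probabilities of order $O(1/x)$ and gives an explicit load threshold below one. Above that threshold, the total queue length tends to infinity almost surely from every initial state.
\end{abstract}

\section{Introduction}

In a wireless network governed by Carrier-Sense Multiple-Access (CSMA), a node waits for a random back-off time and then transmits, provided that none of its interferers is doing so. With suitably adapted parameters, this local rule can support any arrival rates in the interior of the capacity region~\cite{JW10}. One way to adapt it is to let a node hold on to the medium for longer when its queue is longer. Schemes of this kind are known to achieve maximum stability when the holding time grows slowly enough with the queue length \cite{GS10,RSS09,SS12}.

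Slow growth comes at the price of long delays~\cite{BBL13}, which makes more aggressive rules attractive. The extreme case is the random-capture scheme of Feuillet {\em et al.}~\cite{FPR10}, in which a node transmits until its queue is empty. Ghaderi, Borst \& Whiting~\cite{GBW14} showed that such rules can destroy maximum stability. Their main theorem concerns a six-node \emph{broken-diamond network} with unit transmission and back-off rates, in which a node with $x$ packets releases the medium after a transmission with probability $o(x^{-\gamma})$, $\gamma>1$. It states that, for a family of traffic profiles, the network is transient once the load is close enough to one.

The proof in~\cite{GBW14} goes through fluid limits, which in this model remain random. It establishes the sawtooth shape of their paths, an eventual ordering of the queues, and the law of the switches between schedules. It then shows that the fluid limit grows over pairs of cycles, and returns to the original process by extending a method of Meyn~\cite{Meyn95}. Later work of Castiel~\cite{Castiel20} treats fluid limits for small polynomial exponents, where the activity process averages out. We are not aware of another proof of the instability theorem.

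In the present paper we derive the theorem directly from the transition rates. We exhibit a function of the state that is comparable to the reciprocal of the backlog in one clique and has negative drift whenever that backlog is large. The drift is checked by distinguishing four cases, and transience then follows from textbook martingale theorems. No scaling limit is taken, and no result of~\cite{GBW14} is used. For the same network and the same unit rates, the argument gives somewhat more: it allows release probabilities $O(1/x)$, it yields an explicit load threshold, and above the threshold it gives almost sure divergence from every initial state.

The mechanism behind the instability was identified in~\cite{GBW14}: one schedule is wasteful, and it wins the contention for the medium with probability $1/4$. The idea of looking at a negative power of the load also appears there. Proving transience with a positive supermartingale is classical \cite{FMM95,MPW16}. So is the device of adding a correction term to a test function in order to even out its drift~\cite{Kushner84}; see~\cite{Popov26} for a recent application to Jackson networks. Our contribution is the particular correction term, which makes it unnecessary to follow the trajectories of the process.

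The paper proceeds as follows. Section~\ref{mode} specifies the model, and Section~\ref{qual} explains the construction informally. In Section~\ref{drift} we define the correction terms and state their drift bounds, from which the main theorem is deduced in Section~\ref{instab}. Section~\ref{conc} contains closing comments. The two auxiliary lemmas are proved in the Appendix.

\section{Model description}
\label{mode}

\textit{Interference graph and traffic}

The broken-diamond network has nodes $1,\dots,6$. A set of nodes can be active simultaneously if and only if it is contained in one of the schedules
\[
M_1=\{1,2\},\qquad M_2=\{3,4\},\qquad M_3=\{5,6\},\qquad M_4=\{4,5\}.
\]
In particular, nodes 1, 3 and 6 form a clique: at most one of them is active at a time.

Node~$i$ receives a Poisson stream of packets of rate $\lambda_i=\rho\kappa_i$, where $0<\rho\le1$ is the load. With $\kappa_0=\max\{\kappa_1,\kappa_2\}$ and $\kappa_*=\min\{\kappa_3,\kappa_4,\kappa_5,\kappa_6\}$, we assume that the $\kappa_i$ are nonnegative and
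\begin{equation}
\kappa_0>0,\qquad \kappa_*>0,\qquad \kappa_0+\kappa_3+\kappa_6=1.
\label{traffic}
\end{equation}
Since nodes 1 and 2 may be interchanged, we take $\kappa_1=\kappa_0$, so that $\lambda_1+\lambda_3+\lambda_6=\rho$. If $\kappa_4\le\kappa_3$ and $\kappa_5\le\kappa_6$, then a centralized scheduler can stabilize the network at any load $\rho<1$ by dividing time among $M_1$, $M_2$ and $M_3$ in the proportions $\kappa_0$, $\kappa_3$ and $\kappa_6$.

\medskip
\textit{Access mechanism}

As in the instability theorem of~\cite{GBW14}, transmission times and back-off times are exponential with unit mean, and the activation functions are $f_i(x)\equiv1$, $x\ge1$. Thus an inactive node with a nonempty queue activates at rate~1 whenever its interferers are silent. When node~$i$ completes a transmission with $x$ packets present, it releases the medium with probability $g_i(x)$, where $g_i(1)=1$. Our assumption on the de-activation functions $g_i$ is
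\begin{equation}
b:=\max_i\,\limsup_{x\to\infty}\,x\,g_i(x)<\infty.
\label{backoff}
\end{equation}
The case $g_i(x)=o(x^{-\gamma})$, $\gamma>1$, has $b=0$. Fix an integer $n_0\ge1$ such that the first inequality below holds for all~$i$. The second then follows from $g_i\le1$:
\begin{equation}
(x+1)g_i(x)\le b+1\quad(x\ge n_0),\qquad
(x+1)g_i(x)\le K:=n_0+b+1\quad(x\ge1).
\label{gbound}
\end{equation}

\textit{Network dynamics}

Let $U(t)$ be the set of active nodes and $X(t)$ the vector of queue lengths, including packets in transmission. Then $Z(t)=(U(t),X(t))$ is a Markov process. We write a state as $z=(u,x)$, and let $u_i\in\{0,1\}$ indicate whether $i\in u$; active nodes are nonempty. There are four kinds of transitions:
\begin{itemize}
\item an \emph{arrival}, to $(u,x+e_i)$, at rate $\lambda_i$;
\item an \emph{activation}, to $(u\cup\{i\},x)$, at rate 1 if $i\notin u$, $x_i\ge1$ and $u\cup\{i\}$ is feasible;
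\item an \emph{ordinary departure}, to $(u,x-e_i)$, at rate $1-g_i(x_i)$ if $i\in u$;
\item a \emph{release}, to $(u\setminus\{i\},x-e_i)$, at rate $g_i(x_i)$ if $i\in u$.
\end{itemize}
The total rate out of any state is at most $\beta=6+\sum_i\lambda_i$. For a function $F$ of the state and a transition $z\to z'$ of rate $q(z,z')$, put $\Delta F=F(z')-F(z)$. The \emph{drift} of $F$ is $\gen F(z)=\sum_{z'}q(z,z')\,\Delta F$.

We measure the backlog of the clique $\{1,3,6\}$, and record whether the clique is left unserved, by
\[
L=1+x_1+x_3+x_6,\qquad w=1-u_1-u_3-u_6\in\{0,1\}.
\]
Directly from the rates,
\begin{equation}
\gen L=\rho-1+w,\qquad \gen x_1=\lambda_1-u_1.
\label{basic}
\end{equation}

\section{Qualitative discussion of the Lyapunov function}
\label{qual}

This section is motivation only, and the proofs do not depend on it.

Call time \emph{wasted} when $w=1$. By~(\ref{basic}), the network cannot afford to waste more than a fraction $1-\rho$ of its time. Node~1 must be active for a fraction $\lambda_1$ of the time, or else its own queue builds up. So it should suffice to show that the wasted time is at least a fixed multiple of the time for which node~1 is active.

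While node~1 is active, the queues of nodes $3,\dots,6$ all grow, and hence so does their minimum~$m$. If schedule $M_4$ later takes the medium, it wastes an amount of time at least of order~$m$. Consider the contention among nodes $3,\dots,6$. The probability that it ends in $M_4$ is $1/4$, $1/2$ or $1$ when none, one or both of nodes 4 and 5 are active, and it is $0$ once node 3 or 6 is active. We therefore regard $m$ times this probability as waste that has been earned but not yet incurred. This quantity grows while node~1 is active, and activations leave it unchanged on average. It decreases on average only while time is being wasted, and then at a bounded rate, because a release by node $i\in\{4,5\}$ costs at most $x_i$ and occurs at rate $O(1/x_i)$. This is the desired comparison.

Three adjustments turn this into a proof. We smooth the minimum, so that it responds to a single arrival even when queues are tied. We discount the first $n_0$ packets when node 4 or 5 is active, so that the load threshold does not depend on the values of $g_i$ at short queues; a second correction term pays for the discount. Finally, the correction may jump by an amount of order $L$ at an activation, so we let it enter the Lyapunov function linearly.

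\section{Drift bounds for broken-diamond network}
\label{drift}

As a smoothed minimum of the queues of nodes $3,\dots,6$, take
\[
m(x)=\Biggl(\sum_{i=3}^6\frac1{x_i+1}\Biggr)^{-1}.
\]
For $i=3,\dots,6$ we have $m(x)\le x_i+1$ and
\begin{equation}
m(x+e_i)-m(x)=\frac{m(x)}{x_i+1}\cdot\frac{m(x+e_i)}{x_i+2}\in(0,1].
\label{incr}
\end{equation}
The main correction term is
\[
H(u,x)=\begin{cases}
m(x) & \text{if } u\subseteq\{1,2\},\\
2\,(m(x)-n_0)^+ & \text{if } u=\{4\} \text{ or } u=\{5\},\\
4\,(m(x)-n_0)^+ & \text{if } u=\{4,5\},\\
0 & \text{if } 3\in u \text{ or } 6\in u.
\end{cases}
\]
These cases cover all feasible sets~$u$. By~(\ref{incr}), an arrival never lowers $H$, and arrivals and ordinary departures change $H$ by at most~4. Also
\begin{equation}
0\le H\le4(x_i+1),\qquad i=3,\dots,6.
\label{Hbound}
\end{equation}

We need two auxiliary lemmas, both proved in the Appendix. The first is the comparison described in Section~\ref{qual}.

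\begin{lemma}
\label{lemH}
Let $c=\rho\kappa_*/32$ and $C=8(b+2)$. In every state,
\[
\gen H\ \ge\ c\,u_1-C\,w-4n_0\,\idle .
\]
\end{lemma}

The second lemma provides a large gain in the states with $u=\emptyset$.

\begin{lemma}
\label{lemB}
Let $B=u_1x_1+u_3x_3+u_6x_6$. In every state,
\[
\gen B\ \ge\ (L-1)\,\idle-(1+K).
\]
\end{lemma}

Now define the total correction
\[
J=H+c\,x_1+\delta B,\qquad \delta=\frac{c\lambda_1}{2(1+K)}.
\]
Since $c+\delta\le1$, it follows from~(\ref{Hbound}) that $0\le J\le5L$. When we add the two lemmas and the second identity in~(\ref{basic}), with the weights in~$J$, the terms in $u_1$ cancel and we obtain
\begin{equation}
\gen J\ \ge\ \tfrac12c\lambda_1-C\,w\qquad\text{whenever }\delta(L-1)\ge4n_0.
\label{Jdrift}
\end{equation}

\section{Instability results for broken-diamond network}
\label{instab}

\subsection{Drift of the Lyapunov function}

Let $\epsilon=1/(2C)\le1/32$, and define
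\[
W=\frac1L-\frac{\epsilon J}{L^2},\qquad
\rho^*=1-\frac{\kappa_0\kappa_*}{2048\,(b+2)}.
\]
Because $0\le J\le5L$, we have
\begin{equation}
\frac1{2L}\le W\le\frac1L,\qquad
\theta:=1-\frac{2\epsilon J}{L}\in\bigl[\tfrac12,1\bigr].
\label{Wbound}
\end{equation}

\begin{proposition}
\label{prop}
For every $\rho\in(\rho^*,1]$ there exist $\eta>0$ and an integer $\ell\ge1$ such that $\gen W\le-\eta/L^2$ in all states with $L>\ell$.
\end{proposition}

\begin{IEEEproof}
All $O(\cdot)$ terms below are uniform in the state as $L\to\infty$. For a given transition, put $r=L/(L+\Delta L)$. Then
\[
L^2\Delta W=(r-1)L-\epsilon J(r^2-1)-\epsilon r^2\Delta J.
\]
Here $|\Delta L|\le1$, so $r^k=1-k\,\Delta L/L+O(|\Delta L|/L^2)$ for $k=1,2$. Using $J\le5L$, we get
\begin{equation}
L^2\Delta W=-\theta\,\Delta L-\epsilon\,\Delta J+O\Bigl(\frac{1+|\Delta L\,\Delta J|}{L}\Bigr).
\label{expand}
\end{equation}

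We claim that $q(z,z')\,|\Delta L\,\Delta J|$ is bounded. Activations have $\Delta L=0$. Arrivals and ordinary departures have $|\Delta J|\le5$. A release changes $L$ only if it occurs at a node $i\in\{1,3,6\}$. In that case $|\Delta H|\le4(x_i+1)$, by~(\ref{Hbound}) if $i\in\{3,6\}$ and because $\Delta H=0$ if $i=1$. Hence $|\Delta J|\le5(x_i+1)$. The rate of the release is $g_i(x_i)$, so the product is at most $5K$ by~(\ref{gbound}). This proves the claim.

Multiply~(\ref{expand}) by the rates and sum over the transitions. By (\ref{basic}), (\ref{Jdrift}) and~(\ref{Wbound}), for large~$L$,
\begin{align*}
L^2\gen W&=\theta(1-\rho)-\theta w-\epsilon\,\gen J+O(1/L)\\
&\le(1-\rho)-\tfrac12w-\tfrac12\epsilon c\lambda_1+\epsilon Cw+O(1/L)\\
&=(1-\rho)-2\rho^2(1-\rho^*)+O(1/L).
\end{align*}
The last line uses $\epsilon C=1/2$ and $\frac12\epsilon c\lambda_1=\rho^2\kappa_0\kappa_*/(1024(b+2))$. For $\rho>\rho^*$ we have $2\rho^2\ge1$, so that $L^2\gen W\le-(\rho-\rho^*)+O(1/L)$. Take $\eta=(\rho-\rho^*)/2$ and $\ell$ large enough.
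\end{IEEEproof}

\subsection{Instability of the stochastic process}

We can now prove the main result. Write $\|x\|=\sum_ix_i$, and let $\PP_z$ denote the law of the process started from~$z$.

\begin{theorem}
\label{main}
Consider the broken-diamond network with unit transmission and back-off rates and $f_i(x)\equiv1$, $x\ge1$. Suppose that the arrival rates $\lambda_i=\rho\kappa_i$ satisfy~(\ref{traffic}), and that $b=\max_i\limsup_{x\to\infty}xg_i(x)$ is finite. If
\[
1-\frac{\kappa_0\kappa_*}{2048\,(b+2)}<\rho\le1,
\]
then for every initial state~$z$,
\[
\PP_z\Bigl\{\lim_{t\to\infty}\|X(t)\|=\infty\Bigr\}=1.
\]
In particular, every state is transient.
\end{theorem}

\begin{IEEEproof}
Write $L(t)$ and $W(t)$ for the values of $L$ and $W$ at $Z(t)$. Let $E$ be the event that $L(t)\to\infty$. Since $\|x\|\ge L-1$, it suffices to prove that $p(z):=\PP_z\{E\}$ equals~1.

Take $\eta$ and $\ell$ from Proposition~\ref{prop}, and let $\tau=\inf\{t\ge0:L(t)\le\ell\}$. Both $W$ and the transition rates are bounded, so $W(t)-\int_0^t\gen W(Z(s))\,\dd s$ is a martingale by Dynkin's formula. By the proposition,
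\[
Y(t)=W(t\wedge\tau)+\eta\int_0^{t\wedge\tau}\frac{\dd s}{L(s)^2}
\]
is then a nonnegative supermartingale. It therefore converges almost surely to a finite limit $Y(\infty)$, with $\EE_z[Y(\infty)]\le W(z)\le1/L(z)$.

On $\{\tau<\infty\}$ we have $Y(\infty)\ge1/(2\ell)$ by~(\ref{Wbound}), and thus $\PP_z\{\tau<\infty\}\le2\ell/L(z)$. On $\{\tau=\infty\}$ the integral $\int_0^\infty L(s)^{-2}\,\dd s$ is almost surely finite, and hence $W(t)$ converges. Its limit must be zero, because $W^2\le L^{-2}$. Since $L\ge1/(2W)$, the event $E$ occurs. We conclude that
\begin{equation}
p(z)\ge1-\frac{2\ell}{L(z)}.
\label{escape}
\end{equation}

From any state, the next $4\ell$ transitions are all arrivals at node~1 with probability at least $(\lambda_1/\beta)^{4\ell}$, and they lead to a state with $L\ge4\ell$. By~(\ref{escape}) and the strong Markov property,
\[
\inf_zp(z)\ge\tfrac12(\lambda_1/\beta)^{4\ell}>0.
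\]
Finally, the Markov property and L\'evy's zero-one law \cite[Ch.~14]{Williams91} give
\[
p(Z(n))=\PP_z\{E\mid Z(s),\,s\le n\}\ \longrightarrow\ {\rm I}_E\qquad\text{almost surely as } n\to\infty.
\]
The left-hand side is bounded away from zero, so ${\rm I}_E=1$ almost surely.
\end{IEEEproof}

\begin{remark}
The main theorem of~\cite{GBW14} (Theorem~2 in the arXiv version) assumes $g_i(x)=o(x^{-\gamma})$ with $\gamma>1$, and positive arrival rates with $\kappa_4=\kappa_3-\alpha$, $\kappa_5=\kappa_6-\alpha$ and $0<\alpha<\min\{\kappa_3,\kappa_6\}$. It asserts the existence of $\rho^\star(\kappa,\alpha)<1$ such that, for $\rho\in(\rho^\star(\kappa,\alpha),1]$, the probability that $\liminf_{t\to\infty}\|X(t)\|=\infty$ tends to~1 as $\|X(0)\|\to\infty$. This follows from the case $b=0$ of Theorem~\ref{main}, with
\[
\rho^\star(\kappa,\alpha)=1-\frac{\max\{\kappa_1,\kappa_2\}\,\bigl(\min\{\kappa_3,\kappa_6\}-\alpha\bigr)}{4096}.
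\]
As in~\cite{GBW14}, the threshold depends neither on $\gamma$ nor on the particular functions~$g_i$.
\end{remark}

\section{Concluding remarks}
\label{conc}

The instability of the broken-diamond network reduces to the inequality in Lemma~\ref{lemH}, which charges wasted time against the activity of node~1. The proof never compares the queue of node~3 with that of node~4, or the queue of node~6 with that of node~5. This is why the case $\alpha=0$ is included. Nor does the proof need a node to keep the medium until its queue is nearly empty. It only needs $xg_i(x)$ to be bounded, which is why $g_i(x)=2/(1+x)$, for example, is included.

We have made no attempt to optimize the threshold. It lies much closer to one than the load $0.97$ at which the simulations in~\cite{GBW14} already indicate instability. The argument does not describe the fluid limits, which are of interest in their own right, and it gives no conclusion when $g_i(x)$ is of order $x^{-\gamma}$ with $\gamma<1$.

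\appendices
\section{Proofs of the auxiliary lemmas}

\subsection*{A.I. Proof of Lemma~\ref{lemH}}

Arrivals never lower $H$, so their contribution may be discarded whenever convenient. We distinguish four cases.

\emph{Case 1: $u$ is a nonempty subset of $\{1,2\}$.} Every transition leads to a state in which the active set is still contained in $\{1,2\}$. Hence $H$ changes only through arrivals at nodes $3,\dots,6$. If node~$i$ has the shortest of these four queues, then
\[
m(x+e_i)\ge m(x)\ge\frac{x_i+1}4\ge\frac{x_i+2}8,
\]
so the increment in~(\ref{incr}) is at least $1/32$. Therefore $\gen H\ge\lambda_i/32\ge c\ge cu_1$.

In the remaining cases $u_1=0$. We will use that $m>n_0$ implies $x_i\ge n_0\ge1$ for $i=3,\dots,6$.

\emph{Case 2: $u=\emptyset$.} There are no departures or releases, and activating node 1 or 2 does not change~$H$. If $m\le n_0$, each of the at most four other activations lowers $H$ by at most~$n_0$. If $m>n_0$, nodes $3,\dots,6$ each activate at rate~1. Nodes 3 and 6 then contribute $-m$ each, and nodes 4 and 5 contribute $2(m-n_0)-m$ each, for a total of $-4n_0$. In both situations $\gen H\ge-4n_0$.

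\emph{Case 3: $u\not\subseteq\{1,2\}$ and $H=0$.} Since $H$ is nonnegative everywhere, $\gen H\ge0$.

\emph{Case 4: $u\not\subseteq\{1,2\}$ and $H>0$.} Now $u$ is $\{4\}$, $\{5\}$ or $\{4,5\}$, so $w=1$, and moreover $m>n_0$. From $u=\{4\}$, exactly nodes 3 and 5 can activate, each at rate~1. They change $H$ by $-2(m-n_0)$ and $+2(m-n_0)$, respectively, and these contributions cancel. The same holds from $u=\{5\}$ with nodes 6 and 4. From $u=\{4,5\}$ no node can activate.

For each active node~$i$, an ordinary departure lowers $H$ by at most~4, and a release lowers it by at most $4(x_i+1)$, by~(\ref{Hbound}). As $x_i\ge n_0$, (\ref{gbound}) shows that these two transitions together contribute at least
\[
-4-4(x_i+1)g_i(x_i)\ge-4(b+2).
\]
At most two nodes are active, so $\gen H\ge-8(b+2)=-Cw$. \hfill$\blacksquare$

\subsection*{A.II. Proof of Lemma~\ref{lemB}}

Arrivals and activations never lower~$B$. If $u=\emptyset$, each nonempty node $i\in\{1,3,6\}$ activates at rate~1 and thereby raises $B$ by~$x_i$. These activations contribute $x_1+x_3+x_6=L-1$.

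In any state, at most one node $i\in\{1,3,6\}$ is active. An ordinary departure at that node lowers $B$ by~1, and a release lowers it by~$x_i$. By~(\ref{gbound}), their joint contribution is at least $-1-x_ig_i(x_i)\ge-(1+K)$. Transitions at nodes 2, 4 and 5 do not affect~$B$. \hfill$\blacksquare$

\end{document}
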